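# Greedy k-means++ Simulates Every Circuit: Tight Conditional Lower Bounds on Depth and Work

Claude

*Autonomous unpublished manuscript*

**Abstract**—k-means++ picks its $k$ centers one after another, and much effort has gone into avoiding this loop. The form of the algorithm that scikit-learn runs by default is greedy: each step draws $\ell\ge2$ candidates and keeps the best. We prove that this random process can evaluate any Boolean circuit at almost one gate per center. For every $\varepsilon>0$, a circuit with $s$ gates can be turned into $n=\mathrm{poly}(s)$ points, each with $O(\log s)$ coordinates of $O(\log s)$ bits, such that the first $k=O(s^{1+\varepsilon})$ centers reveal all gate values with probability $1-o(1)$. This holds whenever $2\le\ell\le n^{o(1)}$. Hence the distribution of the centers cannot be sampled in RNC, even within total variation distance $1/4$, unless $\mathrm P\subseteq\mathrm{RNC}$. A sampler with polynomial work and depth $k^{1-\gamma}$ would give a polynomial parallel speedup for every circuit. Under the Orthogonal Vectors Hypothesis, we also rule out running time $(nk)^{1-\gamma}$ for greedy k-means++, and $n^{2-\gamma}$ for plain k-means++ with $k=\Theta(n)$, for every constant $\gamma>0$.

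**Index Terms**—k-means++; greedy seeding; MapReduce; P-hardness; fine-grained complexity

## 1 Introduction

The quality of a k-means clustering depends heavily on its initial centers. The k-means++ rule [2] draws each new center with probability proportional to its squared distance from the earlier ones. Its authors also suggested drawing several candidates per step and keeping the one that lowers the cost most. This *greedy k-means++* does well in experiments [3] and is the default in scikit-learn [4].

On large data, both rules are expensive for two reasons: (1) they take $k$ dependent steps; (2) they compute at least about $nk$ distances. Xu, Qu, Li, Min, Li and Liu [1] address both. They fit the seeding into one MapReduce job by running k-means++ in each mapper and again in the reducer, and they prune distance computations with the triangle inequality. They observe that this only moves the $k$ iterations inside the machines, and they assert without proof that the number of iterations cannot be reduced.

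This paper asks whether such an assertion can be proved. A sequential description is not enough. Greedy maximal independent set, for example, is P-complete in a prescribed order but has polylogarithmic depth in a random order [14], [15]. A lower bound for seeding must survive the algorithm's own randomness. It must also apply to every method of producing the same distribution.

We prove such a bound for the greedy rule, already with two candidates. Our contributions are:

- We show that greedy k-means++ with $2\le\ell\le n^{o(1)}$ candidates evaluates any circuit of size $s$ with $O(s^{1+\varepsilon})$ centers. The instances have logarithmic dimension and polynomially bounded integer coordinates (Theorem 1).
- We deduce that sampling its output is P-hard. Moreover, with polynomial work the exponent of $k$ in its depth cannot be lowered, unless every circuit admits a polynomial parallel speedup. The same holds for rounds of fully scalable MapReduce (Corollary 1).
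- Under the Orthogonal Vectors Hypothesis, we show that no pruning strategy, or any other method, saves a polynomial factor over its $nk$ work, for any $k=\lceil n^\kappa\rceil$ with $0<\kappa<1$ (Theorem 2). We prove the same for plain k-means++ when $k=\Theta(n)$ (Theorem 3).

These bounds concern reproducing the distribution of the centers. They do not prevent other algorithms from finding equally good centers faster. The depth bound makes no claim about $\ell=1$.

Section 2 discusses earlier work and Section 3 fixes the definitions. Section 4 gives the simulation and its analysis. Section 5 treats pruning, and Section 6 concludes.

## 2 Related Work

Plain k-means++ is an $O(\log k)$ approximation in expectation [2]. For the greedy rule, Bhattacharya et al. [5] proved a lower bound of $\Omega(\ell\log k)$ on the ratio. Grunau et al. [6] proved an upper bound of $O(\ell^3\log^3k)$ and showed that it is nearly tight.

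Parallel methods often change the distribution, as in [1] and in k-means$\|$ [7]. Makarychev, Reddy and Shan [8] preserve the distribution of the plain rule. With batches of about $k$ points, their algorithm takes $O(1+\log(\mathrm{OPT}_1/\mathrm{OPT}_k))$ rounds in expectation, where $\mathrm{OPT}_j$ is the optimal cost with $j$ centers. If any constant-factor approximation is acceptable, then few rounds suffice even on small machines [9], [10]. On one machine, Raff [11] accelerates the plain rule by exact pruning, and Cohen-Addad et al. [12] obtain near-linear time by relaxing the sampling probabilities.

P-completeness is the usual evidence that a greedy algorithm is sequential [13], [14]. Condon [16] introduced a strict form of it that addresses polynomial speedups. In clustering, Roughgarden and Wang [17] showed that predicting the outcome of Lloyd's method from given centers is PSPACE-complete. These results concern deterministic executions. We know of no published counterpart for the output distribution of greedy k-means++.

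Our construction borrows three ideas. Orponen [18] used a clock to make a symmetric neural network, which optimizes a fixed potential, carry out a long computation. Memory levels of geometrically growing size come from the oblivious simulation of Pippenger and Fischer [19]. Restoring noisy values through redundancy goes back to von Neumann [20]. The token process in Section 4 is a form of the stochastic greedy algorithm [21].

## 3 Preliminaries

We first give the notation (Section 3.1), then the seeding rule (Section 3.2), and then the models and hypotheses (Section 3.3).

### 3.1 Problem and Notation

The input is a multiset $X$ of $n$ points in $\mathbb Z^d$, counted with multiplicity. For a set $C$ of centers, let $D(x)=\min_{c\in C}\|x-c\|$ and
$$SSE(C)=\sum_{x\in X}D(x)^2 .$$

A *circuit* is a list of $s$ NAND gates. Each of the two inputs of a gate is a constant or an earlier gate. Evaluating a circuit is P-complete [13].

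### 3.2 Greedy k-means++

**Algorithm 1: k-means++ with $\ell$ candidates**

1. Let $C$ consist of one uniformly random point of $X$.
2. While $|C|<k$:
   - Draw $\ell$ independent candidates, each equal to $x$ with probability $D(x)^2/SSE(C)$.
   - Add a candidate $x$ that minimizes $SSE(C\cup\{x\})$.
3. Output $C$.

Ties may be broken by any rule. Plain k-means++ has $\ell=1$, and scikit-learn uses $\ell=2+\lfloor\ln k\rfloor$. Up to logarithmic factors, the direct implementation has work $nk\ell d$ and depth $k$.

A *sampler* is any randomized algorithm whose output, on every input, is within total variation distance $1/4$ of the unordered set $C$.

### 3.3 Models and Hypotheses

Work and depth refer to a randomized PRAM. In the MapReduce model, polynomially many machines with memory $n^\delta$ communicate in rounds. An algorithm is *fully scalable* if it works for every constant $\delta>0$. Sorting and prefix sums take $O(1)$ rounds in this model [22].

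The Orthogonal Vectors problem gives two sets $\mathcal A,\mathcal B$ of $Z$ vectors in $\{0,1\}^\Delta$, where $\Delta=\lceil\log^2Z\rceil$. It asks whether $\langle a,b\rangle=0$ for some $a\in\mathcal A$ and $b\in\mathcal B$. The *Orthogonal Vectors Hypothesis* (OVH) says that no randomized algorithm solves this in time $O(Z^{2-\gamma})$ for a constant $\gamma>0$. It follows from the randomized Strong Exponential Time Hypothesis [23].

## 4 Circuit Simulation and Theoretical Analysis

Three obstacles stand in the way. A center is never removed, so we store each bit as a difference of two counts. Sometimes all candidates are bad, so every stored bit must repair itself. Finally, a particular cell of a large memory is rarely drawn, so large memories must be written many cells at a time.

### 4.1 The Construction

Fix $\varepsilon>0$. Put $m=\lceil8/\varepsilon\rceil$ and $b=\lceil s^{1/m}\rceil$, and pad the circuit to $b^m$ gates. Hidden constants depend only on $m$, and $b$ is assumed large.

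**TABLE 1: Symbols and Definitions**

| Symbol | Definition |
|---|---|
| $f=m+4$ | number of faults tolerated in a short window |
| $h=f+1$ | largest drift of a counter |
| $B=4h+3$ | counter value that represents the bit 1 |
| $u_i$ | value of counter $i$ |
| $\bar u_i$ | rounded bit: 1 if $u_i>B/2$, otherwise 0 |
| $\rho(u_i)$ | distance from $u_i$ to $\{0,B\}$ |
| $z_i$ | size parameter of counter $i$ |
| $V=O(b^m)$ | number of counters |

**The program.** The memory has levels $0,\dots,m$. Level $j$ has room for a block of $b^j$ consecutive gates, with two input cells and one output cell per gate. All cells start at 0.

An *instruction* writes some cells of one level in parallel. Each new value depends on at most two cells, none of which the instruction writes. The *size* of an instruction that writes to level $j$ is $b^j$.

The first instruction writes the constants of the circuit into the input cells of level $m$. The program then calls $\mathrm{Eval}(m,\text{all gates})$.

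**Algorithm 2: $\mathrm{Eval}(j,G)$**

1. If $j=0$, write the NAND of the two input cells into the output cell and return.
2. Split $G$ into $b$ equal consecutive blocks. For each block $G'$ in order:
   - Copy from level $j$ to level $j-1$ every input of $G'$ that is a constant or a gate preceding $G'$. If that gate lies in $G$, read its output cell. Otherwise read the corresponding input cell.
   - Call $\mathrm{Eval}(j-1,G')$.
   - Copy the outputs of $G'$ from level $j-1$ to level $j$.

By induction on $j$, if level $j$ holds the inputs of $G$ that come from outside $G$, then the call leaves the values of $G$ in its output cells. So level $m$ finally holds all gate values. There are $b^{m-j+1}$ blocks at level $j-1$, and each causes two copy instructions of size at most $b^j$. The total size of all instructions is therefore $O(b^{m+1})$.

**The clock.** We lay the program out on *ticks* $0,\dots,T$. An instruction of size $z$ occupies $8Bb^3z+1$ consecutive ticks. There is one idle tick at the start, one at the end, and one between any two instructions. Thus $T=O(b^{m+4})$.

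Take $m+5$ digits with values in $\{0,\dots,b-1\}$, each written in unary with $b-1$ bits. List their values in reflected Gray code order, starting from zero. This gives distinct bit strings $y(0),\dots,y(T+1)$, where $y(t)$ and $y(t+1)$ differ in one position $c_t$. We call $c_t$ the *hand* at tick $t$. Distinctness gives $c_t\ne c_{t+1}$. Among these strings, each is identified by at most $2(m+5)$ of its bits.

**The potential.** Each memory cell and each clock bit has an integer counter, initially 0. Put $z_i=b^j$ for a cell of level $j$, and $z_i=b$ for a clock bit.

*Definition 1:* A vector $u$ of counter values *shows tick* $t\le T$ if all its entries lie in $[-h-1,B+h+1]$ and its rounded clock bits equal $y(t)$.

For such a vector, let $p=u_{c_t}$ if $y(t)_{c_t}=0$, and $p=B-u_{c_t}$ otherwise. This is the progress of the hand, and $|p|=\rho(u_{c_t})<B/2$. The hand is *released* if $t<T$ and either $t=0$ or $\rho(u_{c_{t-1}})\le h$. Let $g=p$ if the hand is released, and $g=-|p|$ otherwise.

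If the instruction at tick $t$ writes cell $i$, let $\tau_i$ be the value it computes from the rounded bits. For every other cell, let $\tau_i=\bar u_i$. Define
$$F_{\rm clk}(u)=B^2t-B\sum_{\text{clock } i\ne c_t}\rho(u_i)+g,\tag{1}$$
$$F_{\rm mem}(u)=-\sum_{\text{memory } i}|u_i-B\tau_i|,\tag{2}$$
$$F(u)=(2BV+1)F_{\rm clk}(u)+F_{\rm mem}(u).$$
Since $-2BV\le F_{\rm mem}\le0$, any nonzero change of $F_{\rm clk}$ determines the sign of the change of $F$.

For fixed $t$, every summand in (1) and (2) depends on at most three counters. Multiply each summand by the indicator that the identifying bits of $y(t)$ are correct, and sum over $t$. This writes $F$ as a sum of $O(TV)$ integer functions, each of $O(1)$ counters that range over $O(1)$ consecutive integers. Newton interpolation extends each function to an integer-valued polynomial of constant degree. Their sum $P$ agrees with $F$ on every vector that shows a tick.

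**The tokens.** Let $N=b^{2m+11}$. The set $\Omega$ contains $N$ *blank* tokens. For each counter $i$, it also contains $N/(b^2z_i)$ *up* tokens and equally many *down* tokens.

For $A\subseteq\Omega$, let $u_i(A)$ be the number of up tokens of $i$ in $A$ minus the number of its down tokens in $A$. Put
$$\varphi(A)=2P(u(A))-\#\{\text{nonblank tokens in }A\}.\tag{3}$$
Adding a blank token leaves $\varphi$ unchanged. Adding any other token raises $\varphi$ if it raises $P$, and lowers $\varphi$ otherwise. Set
$$k=1+16Bb^4T=O(b^{m+8})=O(s^{1+\varepsilon}).$$

*Definition 2:* The *token process* starts from $A=\emptyset$ and makes $k-1$ steps. Each step draws $\ell$ independent uniform tokens from $\Omega\setminus A$ and adds one that maximizes $\varphi$. Ties are broken arbitrarily.

**The points.** The function $\varphi$ is an integer-valued polynomial, of some constant degree $r$, in the indicators of the tokens. Expanding it multilinearly in the variables $\mathbf 1[a\notin A]$ gives
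$$\varphi(A)=\varphi(\emptyset)+\sum_{1\le|S|\le r}\lambda_S\,\mathbf 1[S\cap A\ne\emptyset],\qquad 
\lambda_S=-\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\varphi(\Omega\setminus S').\tag{4}$$
The $\lambda_S$ are polynomially bounded integers. For every $S\subseteq\Omega$ with $1\le|S|\le r$, let $w_S=\lambda_S+1+\max_{S'}|\lambda_{S'}|$. Let $W=\sum_Sw_S$.

Give each token $a$ a random vector $v_a\in\{\pm1\}^d$. By Hoeffding's inequality, some $d=O(\log s)$ ensures, with probability $1-o(1)$, that
$$|\langle v_a,v_{a'}\rangle|\le d/(20r)\quad\text{for all }a\ne a'.\tag{5}$$
For each $S$, define the *satellite* $x_S=\sum_{a\in S}\alpha_av_a$ by the equations $\langle x_S,v_a\rangle=2d$ for $a\in S$. By (5), the matrix of this system is $d(I+E)$ with $\|E\|_\infty\le1/20$. So the solution exists, and $|\alpha_a-2|\le2/19$.

With $Q=bW$ and $H=kb^2W$, the multiset $X$ consists of:

- $H$ copies of $Qv_a$ for each token $a$;
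- $w_S$ copies of $Qx_S$, rounded to integer coordinates, for each $S$;
- $b$ times as many copies of the origin as there are other points.

The number of points and all coordinates are polynomially bounded in $s$.

The *decoder* takes the set $A$ of tokens among the centers and rounds the output counters of level $m$ in $u(A)$.

### 4.2 Theoretical Analysis

Throughout this section, $2\le\ell\le b$.

**Lemma 1:** If (5) holds, Algorithm 1 on $X$ can be coupled with a token process so that, with probability $1-O(1/b)$, it picks the origin and then the same tokens.

*Proof:* The first center is the origin with probability at least $1-1/b$. Suppose the current centers are the origin and the tokens of $A$. First ignore the scaling by $Q$ and the rounding.

Distinct tokens have squared distance at least $1.9d$, so every unchosen token has $D^2=d$. For $a\in S$ we have $\|x_S-v_a\|^2=\|x_S\|^2-3d$. For $a\notin S$ we have $|\langle x_S,v_a\rangle|\le0.11d$, so $x_S$ is closer to the origin than to $v_a$. Hence
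$$SSE=Hd(|\Omega|-|A|)+\sum_Sw_S\|x_S\|^2-3d\sum_Sw_S\mathbf 1[S\cap A\ne\emptyset].$$
The number of sets $S$ that meet $A$ depends only on $|A|$. By (4), $SSE$ therefore equals $-3d\varphi(A)$ plus a function of $|A|$.

After scaling, one unit of $\varphi$ is worth $3Q^2d$. Rounding changes $SSE$ by $O(QdW)=O(Q^2d/b)$. Thus, of two candidate tokens, one with strictly larger $\varphi$ gives strictly smaller $SSE$.

The satellites contribute $O(Q^2dW)$ to $SSE$, while each unchosen token contributes $HQ^2d$. There are at most $kb$ draws, so a satellite is ever drawn with probability $O(kbW/H)=O(1/b)$. Conditioned on not being a satellite, a draw is a uniform unchosen token. □

*Definition 3:* A counter *moves* when one of its tokens is added. It is *pulled up* if its up tokens would raise $\varphi$ and its down tokens would lower $\varphi$, and *pulled down* in the opposite case. A *fault* is a move against a pull. A counter is *attracted to* $v$ during an interval of steps if, at each of these steps, it equals $v$ or is pulled toward $v$.

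**Lemma 2:** With probability $1-o(1)$, the following holds for every counter $i$ and every interval during which it is attracted to a value $v$.

(a) Its distance from $v$ never exceeds its initial distance plus $h$.

(b) If the initial distance is at most $2B$ and the interval lasts $8Bb^3z_i$ steps, then the counter reaches $v$.

*Proof:* Every class of up, down or blank tokens has at least $b^{m+9}\ge2k$ members, so at least half of it is always unchosen. The fraction of nonblank tokens among the unchosen ones is therefore always at most some $q=O(b^{-2})$.

Suppose counter $i$ is pulled. Let $\pi$ be the fraction of unchosen tokens that move it with the pull. Then $\pi\ge1/(4b^2z_i)$, and the fraction that move it against the pull is at most $2\pi$.

The counter moves with the pull if one candidate does so and all others are blank. This has probability at least
$$\ell\pi(1-q)^{\ell-1}\ge\ell\pi/2\ge\pi .$$
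A fault requires that no candidate be blank. Since $\ell\ge2$, its probability is at most
$$2\ell\pi q^{\ell-1}\le2\ell\pi q .$$
So, given any history, the next move of a given counter is a fault with probability at most $4q$.

We exclude two events.

- Some counter makes more than $f$ faults within $4f$ consecutive moves of its own. This has probability at most $Vk\binom{4f}{f+1}(4q)^{f+1}=O(b^{-2})$.
- Some counter $i$ is pulled for $b^3z_i$ consecutive steps without moving. This has probability at most $Vke^{-b/4}$.

Now consider consecutive moves of an attracted counter, none of which starts at $v$. Each full block of $4f$ moves lowers its distance from $v$ by at least $2f$. A final partial block raises the distance by at most $f$. Apply this from the start of the interval, or from just after the latest move that left $v$. This gives (a), because $h=f+1$.

For (b), a counter that has not reached $v$ makes at least $8B\ge4f\lceil B/f\rceil$ moves. These lower its distance by at least $2B$, a contradiction. □

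From now on we assume the conclusion of Lemma 2, and the argument is deterministic.

Let $\sigma_0=0$. For $t<T$, let $\sigma_{t+1}$ be the first time after $\sigma_t$ at which counter $c_t$ is within $h$ of $B\,y(t+1)_{c_t}$. *Phase* $t$ consists of the times in $[\sigma_t,\sigma_{t+1})$. Phase $T$ lasts from $\sigma_T$ to the end.

**Lemma 3:** All counters stay in $[-h,B+h]$. In phase $t<T$, the state shows tick $t$ or $t+1$, and the phase lasts at most $16Bb^4$ steps. In phase $T$, the state shows tick $T$.

*Proof:* We prove two invariants by induction over the steps.

(i) All counters lie in $[-h,B+h]$.

(ii) In phase $t$, every clock counter $i\ne c_t$ is within $2h$ of $B\,y(t)_i$. In phase $T$, this also holds for $c_T$.

Suppose that they have held so far. Since $2h+1<B/2$, one move cannot change the rounded bit of a counter in (ii). So the state, and every state one move away, shows tick $t$ or $t+1$ (only tick $T$ in phase $T$). All pulls can therefore be read from (1) and (2).

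We claim that each counter $i$ in (ii) is attracted to $B\,y(t)_i$.

- If $i$ is not the hand of the tick shown, a move of $i$ changes the middle term of (1) by $\pm B$ and changes $g$ by less than $B$. The middle term decides the pull.
- If $i$ is the hand of the tick shown, then either $t=T$ or the tick shown is $t+1$. In the latter case $\rho(u_{c_t})>h$, because phase $t$ has not ended. In both cases the hand is not released, so $g=-\rho(u_i)$.

This proves the claim. Each such counter was within $h$ of this value at time 0, or at the end of the last phase $t'$ with $c_{t'}=i$. It has been attracted to the value ever since. Lemma 2(a) keeps it within $2h$. When the phase ends, $c_t$ is within $h$ of its new value. So (ii) persists.

Next, every counter outside $[0,B]$ is pulled inward. For the counters in (ii), this follows from the claim. For $c_t$ with $t<T$, being outside means that $p<0$, and then $g=p$ whether or not the hand is released. For a memory counter, it follows from (2), because the move changes no rounded bit. Apply Lemma 2(a) from the last time that the counter equaled $0$ or $B$. This shows that (i) persists.

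It remains to bound the length of phase $t<T$. If $t>0$, Lemma 2(b) brings counter $c_{t-1}$ to its value within $8Bb^4$ steps. By Lemma 2(a), it stays within $h$ for the rest of the phase. From then on, or from the start if $t=0$, the hand is released whenever tick $t$ is shown.

Consider a move of $c_t$ toward its new value. There are three cases.

- The tick shown remains $t$. Then $F_{\rm clk}$ rises by 1.
- The tick shown changes to $t+1$. Then $F_{\rm clk}$ rises by more than $B^2-B^2/2-B>0$.
- The tick shown is already $t+1$. Then the middle term rises by $B$, and $g$ changes by less than $B$.

The reverse moves lower $F_{\rm clk}$. So $c_t$ is attracted to its new value, and the phase ends within another $8Bb^4$ steps. □

**Lemma 4:** At the end of the token process, the rounded memory counters equal the final memory of the program.

*Proof:* By Lemma 3 and the choice of $k$, phase $T$ is reached. Two facts follow from (2).

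First, a cell written at the tick shown is attracted to $B\tau_i$. This is because no target, including its own, depends on its rounded bit.

Second, a cell that is not written at the tick shown, and is within $h$ of $0$ or $B$, is attracted to that value. This is because its moves change no rounded bit.

Call a cell *settled* at a bit $\beta$ if its counter has equaled $B\beta$ and has been attracted to $B\beta$ ever since. By Lemma 2(a), it is then within $h$ of $B\beta$.

Consider an instruction that occupies ticks $t_1,\dots,t_2$. Assume that at time $\sigma_{t_1-1}$ every cell is settled at its correct value. This is true for the first instruction.

In phases $t_1-1,\dots,t_2$, the tick shown is idle or belongs to this instruction. By the second fact, all cells that it does not write stay settled. In particular, it reads correct values.

In phases $t_1,\dots,t_2-1$, the tick shown always belongs to the instruction. So each written cell $i$ is attracted to its correct new value. These phases last at least $t_2-t_1=8Bb^3z_i$ steps, and the initial distance is at most $B+h\le2B$. By Lemma 2(b), the cell reaches its new value. By the two facts, it then stays settled through phase $t_2$.

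So the assumption holds for the next instruction at time $\sigma_{t_2+1}$. Tick $T$ is idle, and hence all cells stay settled in phase $T$. □

**Theorem 1:** For every $\varepsilon>0$ there are a constant $\eta>0$, a randomized reduction and a decoder with the following properties.

(a) The reduction maps a circuit with $s$ gates to $k=O(s^{1+\varepsilon})$ and a multiset $X\subset\mathbb Z^d$ with $d=O(\log s)$. The size of $X$ and its coordinates are bounded by $s^{O(1)}$.

(b) For every $2\le\ell\le s^\eta$ and every tie-breaking rule, the decoder recovers all gate values from the output of Algorithm 1 with probability $1-o(1)$.

(c) The reduction and the decoder have polynomial work and polylogarithmic depth. They can also be run in $O(1)$ fully scalable MapReduce rounds.

*Proof:* Take $\eta=1/m$. Part (a) holds by construction, and (b) follows from Lemmas 1–4.

For (c), the instruction at a given tick is found by arithmetic on $O(\log s)$-bit numbers, because the recursion has constant depth and its lengths do not depend on the wiring. The cells read in order to write a given cell are then determined by one gate of the circuit. So each summand of $P$ can be computed separately.

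By (4), each $\lambda_S$ is a sum of polynomially many evaluations of these summands. The remaining operations are a maximum, a sum, linear systems of constant size, and replication of points by prefix sums. The decoder sorts the centers together with the token vectors and counts. □

**Corollary 1:** Let $2\le\ell\le n^{o(1)}$, and let $0<\gamma<1$ be a constant. The following hold even for samplers restricted to dimension $O(\log n)$ and coordinates of $O(\log n)$ bits.

(a) A sampler with polynomial work and polylogarithmic depth implies $\mathrm P\subseteq\mathrm{RNC}$.

(b) A sampler with polynomial work and depth $k^{1-\gamma}n^{o(1)}$ gives a randomized algorithm that evaluates every circuit of size $s$ with polynomial work and depth $O(s^{1-\gamma/2})$.

(c) A fully scalable MapReduce sampler with $O(k^{1-\gamma})$ rounds gives a fully scalable randomized algorithm that evaluates every circuit of size $s$ in $O(s^{1-\gamma/2})$ rounds.

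*Proof:* Apply Theorem 1 with $\varepsilon=\gamma/2$. Since $s\le n\le s^{O(1)}$, we have $\ell\le s^\eta$ for large $s$. Decoding the sampler's output gives all gate values with probability at least $3/4-o(1)$. The gates can be checked in parallel, so a wrong answer is never accepted. Finally, $(1+\gamma/2)(1-\gamma)<1-\gamma/2$. □

Because answers can be checked, the constant $1/4$ may be replaced here by any constant below 1.

The conclusion of (b) would break the time-lock puzzle of Rivest, Shamir and Wagner [24]. Indeed, $t$ successive squarings modulo an $L$-bit number form a circuit of size $t\cdot\mathrm{poly}(L)$. When $t$ is a large enough power of $L$, they could be done with polynomial work in depth $t^{1-\Omega(1)}$.

## 5 Limits of Pruning

We turn to the second cost, the number of distance computations. This section does not use the parameters of Section 4.

Fix an instance $\mathcal A,\mathcal B$ of Orthogonal Vectors, and let $L=8\Delta$. A *tag* is an independent uniform vector in $\{\pm1\}^L$. With probability $1-o(1)$, any polynomial number of tags have pairwise squared distances at least $3L/2$. We assume this below.

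**Theorem 2:** Assume OVH, and fix $0<\kappa<1$ and $\gamma>0$. For $\ell\ge2$, no sampler runs in time $O((nk)^{1-\gamma})$ on all inputs with $k=\lceil n^\kappa\rceil$, $d=O(\log^2n)$ and polylogarithmically bounded coordinates.

*Proof:* Suppose that one does. Fix $0<\lambda<\min\{\kappa,\gamma,1-\kappa\}/5$, and put
$$g=\lceil Z^\lambda\rceil,\quad n=Zg^3,\quad k=\lceil n^\kappa\rceil,\quad H=\lfloor Zg^2/k\rfloor,\quad E=\Delta+1+L .$$
For large $Z$ we have $g\le k\le Z$. Split $\mathcal A$ into $O(Zg/k)$ groups of at most $k/g$ vectors.

For one group, build the following points. Each listed location gets its own tag $v$.

- For each $a$ in the group, ten tokens $(a,\mathbf 1-a,1,v,\mathbf 0)$, each of multiplicity $H$.
- Blank tokens $(\mathbf 0,\mathbf 1,-1,v,\mathbf 0)$ of multiplicity $H+1$, enough to make $2k$ tokens in all.
- For each $b\in\mathcal B$, one satellite $2E\cdot(-b,\mathbf 0,1,\mathbf 0,v)$.
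- Copies of the origin, enough to make $n$ points.

The first center is the origin with probability $1-O(1/g)$. Tokens have squared norm $E\le3L/2$, and satellites have squared norm at most $4E^3$. Because of the tags, choosing a token does not affect other tokens, and choosing a satellite affects only itself.

The inner product of a token of $a$ with the satellite of $b$ is $2E(1-\langle a,b\rangle)$. So the token is closer to the satellite than the origin is exactly when $\langle a,b\rangle=0$, and the squared distance is then smaller by $3E$. Blank tokens are never closer.

Thus a blank token lowers $SSE$ by $(H+1)E$, and a satellite lowers it by at most $4E^3<HE$. A token of $a$ lowers it by $HE$, plus $3E$ for each orthogonal $b$ whose nearest center is still the origin.

Run the sampler. If it returns more than $k/g^{3/2}$ nonblank tokens, answer yes. Otherwise, test each returned nonblank token against all of $\mathcal B$, and answer accordingly.

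Suppose that the group has no orthogonal pair. In Algorithm 1, a nonblank token then wins only if no candidate is blank. At least $k/2$ blank tokens are always unchosen, so each candidate is blank with probability $1-O(1/g)$. The expected number of nonblank tokens chosen is $O(k/g^2)$. By Markov's inequality, the answer is no with probability $1-o(1)$.

Suppose instead that $\langle a,b\rangle=0$. The satellite of $b$ wins only if it is drawn and all candidates are satellites. Over the whole run, this has probability $O(E^2/H)=o(1)$. Until that happens, or until a token with an orthogonal partner is chosen, the first candidate of each step is a token of $a$ with probability at least $4/k$. The winner of such a step lowers $SSE$ by at least $(H+3)E$, so it has an orthogonal partner. The answer is therefore yes with probability at least $1-e^{-4}-o(1)$.

With the sampler in place of Algorithm 1, the error probability is below $1/3$. Take the majority of $O(\log Z)$ repetitions for each group. Up to logarithmic factors, the total time is
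$$\frac{Zg}{k}\left(n+(nk)^{1-\gamma}+\frac{Zk}{g^{3/2}}\right)\le Z^2\left(\frac{g^4}{k}+\frac{g^4}{Z^\gamma}+\frac1{\sqrt g}\right)=Z^{2-\Omega(1)}.$$
This contradicts OVH. □

For the plain rule, a simpler reduction reads nearest-neighbor distances from sampling frequencies.

**Theorem 3:** Assume OVH, and fix $\gamma>0$. For $\ell=1$, no sampler runs in time $O(n^{2-\gamma})$ on all inputs with $k=\Theta(n)$, $d=O(\log^2n)$ and coordinates in $\{-1,0,1\}$.

*Proof:* Remove duplicates from $\mathcal A$, and add a reference vector $b_0=\mathbf 0$ to $\mathcal B$. Let $H=\lceil Z^{\gamma/4}\rceil$. For each $a$, take the point $(a,\mathbf 1-a,\mathbf 0,\mathbf 0)$ with multiplicity $H$. For each $b$, take $H$ points $(-b,\mathbf 0,\mathbf 1-b,v)$ with separate tags. Set $k=|\mathcal A|+\lceil H|\mathcal B|/2\rceil$.

The squared distance between a point of $a$ and a point of $b$ is $L+2\Delta+2\langle a,b\rangle\le3L/2$. So once $\mathcal A$ supplies a center, the points of $\mathcal B$ no longer affect one another.

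After the first center, let each point become a center at rate $D(x)^2$ in continuous time, as in [8]. The resulting order has the k-means++ distribution. All nonzero squared distances lie between 1 and $O(L)$. Hence, with probability $1-o(1)$, by time $t_0=2(\ln Z)/H$ every $a$ is a center and each $b$ has lost only $O(L\log Z)$ points.

From then on, the remaining points of $b$ are chosen independently at the constant rate
$$r_b=L+2\Delta+2\min_a\langle a,b\rangle .$$
The empirical distribution function of $M$ independent samples deviates from the true one by more than $\xi$ with probability at most $2e^{-2M\xi^2}$ [25]. So with probability $1-o(1)$, for all $b$ and all $t\ge0$, the fraction of the points of $b$ that are unchosen at time $t_0+t$ is within $H^{-1/3}$ of $e^{-r_bt}$.

When the $k$th center is chosen, these fractions average $1/2+o(1)$, so $t=\Theta(1/L)$. If $b$ has an orthogonal partner, its fraction is within $2H^{-1/3}$ of that of $b_0$. Otherwise $r_b\ge r_{b_0}+2$, and its fraction is smaller by $\Omega(1/L)$.

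One call to the sampler therefore decides the instance with probability $3/4-o(1)$. Since $n=\Theta(ZH)$, the time would be $Z^{2-\Omega(1)}$, contradicting OVH. □

## 6 Conclusions

With two candidates per step, k-means++ can evaluate an arbitrary circuit at almost one gate per center. Suppose that circuits admit no general polynomial parallel speedup and that OVH holds. Then, for $2\le\ell\le n^{o(1)}$, neither the depth $k$ nor the work $nk$ of the direct implementation can be improved by a polynomial factor. A polynomially faster method must change the distribution of the centers on some inputs.

The simulation uses exact comparisons between costs that differ by an inverse polynomial fraction, and the degree of its polynomial size bound grows as $\varepsilon$ decreases. We leave open how much parallelism becomes available when candidates are compared only approximately, or when $k$ is close to $n$.
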